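\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf Backward Uniqueness and the Limits of Stabilization of
Semilinear Parabolic Equations by L\'evy Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when noise can bring the solution of a parabolic equation, with a
fixed self-adjoint principal part, to zero in finite time. Suppose that
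at Dirichlet quotient $\lambda$ the remaining drift and the variance of
the noise have relative size $O(\sigma(\lambda))$, where $\sigma$ is
nondecreasing with sublinear power growth, and that relative jump sizes
are bounded by some $\theta<1$. If
$\int^\infty\sigma^{-2}d\lambda=\infty$, we show that a nonzero solution
never vanishes, and we bound its rate of decay. A feedback noise for the
heat equation shows that the condition and the rate are sharp: the
critical order of the noise is half a derivative. We also prove pathwise
backward uniqueness for semilinear equations with Lipschitz L\'evy noise,
injective jump maps and smooth transport noise, and for the stochastic
heat equation with Lipschitz coefficients, bounded data, and
one-dimensional space-time white noise or Riesz noise in Dalang's range.
\end{abstract}

\section{Introduction}

Stabilization of partial differential equations (PDEs) by noise goes back
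to Kwieci\'nska \cite{k99}, who computed the Lyapunov exponents of a heat
equation with scalar It\^o noise. Caraballo, Liu and Mao \cite{clm}
treated nonlinear equations. Bao and Yuan \cite{by} obtained almost sure
decay with general rate functions under L\'evy noise, following the
finite-dimensional work of Mao \cite{m94} and of Applebaum and Siakalli
\cite{as}. The method is to apply It\^o's formula to a logarithm, and
every general theorem in \cite{by} begins by assuming that
\begin{equation}\label{nz}
X(0)\ne0\quad\Longrightarrow\quad
\PP\big(X(t)\ne0\text{ for all }t\ge0\big)=1.
\end{equation}
This hypothesis is still made in recent work, e.g., \cite{ahr}. For It\^o
equations in $\R^d$ with Lipschitz coefficients vanishing at $0$ it is
elementary. A solution of a PDE, however, might escape to high
frequencies and be dissipated completely. Failure of \eqref{nz} would be
the strongest kind of stabilization. Its validity for the difference of
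two solutions is pathwise backward uniqueness.

Without noise, backward uniqueness and lower bounds on decay are due to
Lions and Malgrange \cite{lm}, Agmon and Nirenberg \cite{an}, and Bardos
and Tartar \cite{bt}. Brze\'zniak and Neklyudov \cite{bn} treat linear
Wiener noise under commutator conditions, and Barbu and R\"ockner
\cite{br} treat semilinear equations with linear, spatially regular
Wiener noise. Hairer and Rosati \cite{hr} obtain \eqref{nz} for linear
systems with sufficiently smooth homogeneous noise. For space-time white
noise, Mueller's positivity theorem \cite{mu} covers solutions of one
sign. The standard tool for solutions that change sign is the Dirichlet
quotient, whose It\^o differential contains the $H^1$ norm of the noise
coefficient. A Lipschitz condition does not control this norm, and for
white noise the quotient itself is infinite. We know of no earlier proof
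of pathwise backward uniqueness for general Lipschitz noise, even in the
Wiener case.

We consider equations whose principal part is a fixed self-adjoint
operator. Some such restriction is necessary, since fast diffusions
become extinct \cite{rw}. There are three main results.
\begin{itemize}
\item Let the drift and the noise variance have relative size
$O(\sigma(\lambda))$ at Dirichlet quotient $\lambda$, with $\sigma$ as in
Definition \ref{def}, and let relative jump sizes be at most $\theta<1$.
Then \eqref{nz} holds if $\int^\infty\sigma^{-2}d\lambda=\infty$, with an
explicit limit on the rate of decay (Theorem \ref{main}). In this class
both the integral condition and the rate are sharp (Theorem \ref{ex}).
\item Backward uniqueness holds for first-order drifts and L\'evy noise
that is Lipschitz in $L^2$, provided that the jump maps are injective.
Smooth transport noise may be added (Theorem \ref{lip}).
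\item It also holds for the stochastic heat equation on $\R^d$ with
Lipschitz coefficients and bounded data, driven by space-time white noise
if $d=1$, or by noise with covariance $|x-y|^{-\kappa}$,
$0<\kappa<2\wedge d$ (Theorem \ref{she}).
\end{itemize}
The proofs follow the share of the energy that lies above a spectral
level. Energy medians were introduced in \cite{hr} and used further in
\cite{hpry}, where nondegenerate noise drives them down. Here the noise
is arbitrary, and we bound how fast it can drive them up.

Section 2 constructs a noise that stabilizes heat equations as fast as
possible. Section 3 proves the matching criterion for non-extinction.
Section 4 contains the theorems on Lipschitz, transport and white noise,
with examples.

\section{An Example: Finite-Time Stabilization of Heat Equations}

Let $\mathcal O\subset\R^d$ be a bounded domain, $H=L^2(\mathcal O)$ with
norm $\|\cdot\|$, and $A=I-\Delta$ with Dirichlet conditions. Let
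$\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $A$. Put
$V=D(A^{1/2})$ and $\|x\|_V=\|A^{1/2}x\|$. The \emph{Dirichlet quotient}
of $x\in V\setminus\{0\}$ is
\[
Q(x)=\|x\|_V^2/\|x\|^2\ge1 .
\]

\begin{definition}\label{def}
An \emph{intensity function} is a nondecreasing function $\sigma$ on
$[1,\infty)$ such that $\sigma(1)=1$ and
$\lambda^{-\gamma}\sigma(\lambda)$ is nonincreasing for some
$\gamma\in(0,1)$. We set
\[
\Theta(\lambda)=\int_1^\lambda\frac{ds}{\sigma(s)^2}.
\]
If $\Theta(\infty)=\infty$, we write $\Lambda=\Theta^{-1}$ and call
$\rho(t)=\exp(t\Lambda(t))$ the \emph{rate function} of $\sigma$.
\end{definition}

Note that $1\le\sigma(\lambda)\le\lambda$, and that
$\sigma(c\lambda)\le c^\gamma\sigma(\lambda)$ for $c\ge1$. In this
section we assume that
\begin{equation}\label{gap}
\lambda_{n+1}-\lambda_n\le C_*\sigma(\lambda_n),\qquad n\ge1.
\end{equation}
On the cube $(0,\pi)^3$ this holds for every $\sigma$, because every
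integer $8m+3$ is a sum of three odd squares. On any smooth domain it
holds if $\sigma(\lambda)\ge c\sqrt\lambda$, by the Weyl law
$\#\{n:\lambda_n\le\lambda\}=c_{\mathcal O}\lambda^{d/2}
+O(\lambda^{(d-1)/2})$ \cite{se}.

The Lyapunov exponent of $\partial_tY=\Delta Y+\alpha Y$ is determined by
the lowest mode present in $Y(0)$. We use noise to remove the lowest
modes one block at a time, in the spirit of Miller's deterministic
counterexample \cite{mi}.

Let $b_1=\lambda_1$ and $\sigma_j=\sigma(b_j)$, and let $b_{j+1}$ be the
least eigenvalue that is at least $b_j+\sigma_j$. The eigenvalue
preceding $b_{j+1}$ is at most $2b_j$. Hence, with $D=1+2C_*$,
\[
\sigma_j\le b_{j+1}-b_j\le D\sigma_j,\qquad \sigma_{j+1}\le(1+D)\sigma_j .
\]
Since $\Theta(b_{j+1})-\Theta(b_j)\ge\sigma_j/\sigma_{j+1}^2$, it follows
that
\begin{equation}\label{sj}
s_j:=\sum_{i\le j}\sigma_i^{-1}\le1+(1+D)^2\Theta(b_j).
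\end{equation}
Let $\Pi_j$ be the spectral projection of $A$ on $[b_j,b_{j+1})$, and let
$v_j$ be a unit eigenvector with eigenvalue $b_{j+1}$. For $x\ne0$, let
$j=j(x)$ be the least index with $\Pi_jx\ne0$, put
$u=\Pi_jx/\|\Pi_jx\|$, and define the skew-symmetric operator
\[
B(x)y=\sqrt{\sigma_j}\,\big(\la y,u\ra v_j-\la y,v_j\ra u\big).
\]
Set $B(0)=0$. As $Q(x)\ge b_{j(x)}$, we have
\begin{equation}\label{size}
\la B(x)x,x\ra=0,\qquad \|B(x)x\|^2\le\sigma(Q(x))\|x\|^2 .
\end{equation}
For $\alpha\in\R$ and a real Brownian motion $W$, consider
\begin{equation}\label{heat}
dX=(\Delta X+\alpha X)\,dt+B(X)X\,dW .
\end{equation}

\begin{lemma}\label{stage}
Let $S$ be a finite stopping time, and let $X(S)$ be $\F_S$-measurable
with $j(X(S))=j$. Then \eqref{heat} has a solution up to a stopping time
$S+\tau$ such that $j(X)=j$ on $[S,S+\tau)$, $j(X(S+\tau))=j+1$, and
$\E[(\sigma_j\tau)^2\,|\,\F_S]\le C$, where $C$ depends only on $D$.
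\end{lemma}

\begin{proof}
Put $\beta=\alpha+1$. Let $u(t)$ be the unit vector in the direction of
$e^{-(t-S)A}\Pi_jX(S)$, and $m(t)=\la Au(t),u(t)\ra\in[b_j,b_{j+1})$, so
that $u'=-Au+mu$. Solve the planar linear system
\[
dp=(\beta-m)p\,dt-\sqrt{\sigma_j}\,z\,dW,\qquad
dz=(\beta-b_{j+1})z\,dt+\sqrt{\sigma_j}\,p\,dW
\]
from $p(S)=\|\Pi_jX(S)\|$ and $z(S)=\la X(S),v_j\ra$. Let $X$ be the sum
of $pu+zv_j$ and the unperturbed evolution of the remaining part of
$X(S)$. Then $X$ solves \eqref{heat} until the first zero $S+\tau$ of
$p$. A nonzero solution of the planar system never vanishes, so
$z(S+\tau)\ne0$ and the index becomes $j+1$.

The polar angle $\varphi$ of $(p,z)$ satisfies
\[
d\varphi=-(b_{j+1}-m)\sin\varphi\cos\varphi\,dt+\sqrt{\sigma_j}\,dW,
\]
and $S+\tau$ is its exit time from $(-\pi/2,\pi/2)$. The drift is at most
$D\sigma_j$ in absolute value. Exit is therefore forced if
$\sqrt{\sigma_j}\,W$ increases by more than $\pi+D$ over an interval of
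length $1/\sigma_j$. This has a positive probability depending only on
$D$. Thus $\sigma_j\tau$ is conditionally dominated by a geometric random
variable.
\end{proof}

\begin{theorem}\label{ex}
Assume \eqref{gap}. For every $x_0\in H\setminus\{0\}$, Eq.~\eqref{heat}
has a solution in $C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);V)$ with
$X(0)=x_0$ and the following properties.

\noindent(i) If $\Theta(\infty)<\infty$, then $X(t)=0$ for
$t\ge S_\infty$, where $\E S_\infty$ is bounded independently of $x_0$
and $\alpha$.

\noindent(ii) If $\Theta(\infty)=\infty$, there is a constant $c>0$ such
that, almost surely, $\|X(t)\|\le1/\rho(ct)$ for all large $t$.
\end{theorem}

\begin{proof}
Iterate Lemma \ref{stage}. Let $\tau_j$ be the length of stage $j$, let
$S_j$ be its endpoint, and put $S_\infty=\lim S_j$. By \eqref{size}, for
$t<S_\infty$,
\begin{equation}\label{en}
\frac{d}{dt}\|X\|^2=-2\|X\|_V^2+2\beta\|X\|^2+\|B(X)X\|^2
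\le-\|X\|_V^2+2\beta\|X\|^2 .
\end{equation}
Hence $g=B(X)X1_{\{t<S_\infty\}}$ is locally square integrable in $H$.
The heat equation with noise $g\,dW$ then has a solution in
$C([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);V)$, which extends $X$. If
$S_\infty<\infty$, continuity gives $\Pi_jX(S_\infty)=0$ for every $j$.
So $X$ vanishes from $S_\infty$ on, and it solves \eqref{heat} for all
time. Part (i) follows from $\E\tau_j\le C/\sigma_j$ and \eqref{sj}.

For (ii) we may work on $\{S_\infty=\infty\}$ and assume $s_j\to\infty$.
Since $\sum\sigma_j^{-2}s_j^{-2}<\infty$, the strong law for martingale
differences gives $S_j\le C's_j\le C''\Theta(b_j)$ for all large $j$,
with deterministic constants. During such a stage,
$Q(X(t))\ge b_j\ge\Lambda(t/C'')$. By \eqref{en}, for large $t$,
\[
\ln\|X(t)\|^2\le\ln\|x_0\|^2+2|\beta|t
-\frac t2\,\Lambda\Big(\frac t{2C''}\Big).
\]
As $\Lambda(t)\to\infty$, this proves (ii).
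\end{proof}

\begin{remark}
The feedback $B$ is not continuous. However,
$\|B(x)y\|^2\le\la\sigma(A)y,y\ra$ for all $x$ and $y$. So $X$ also
solves a well-posed linear equation with the predictable coefficient
$B(X(t))$, and in case (i) that equation lacks backward uniqueness. Our
claims of sharpness refer to classes defined by growth bounds, which
allow such coefficients.
\end{remark}

\section{A Criterion for Non-Extinction with Optimal Rate Functions}

From now on $H$ is any real separable Hilbert space and $A\ge I$ is
self-adjoint, with $V$ and $Q$ as before. No compactness or spectral gap
is assumed. The filtration satisfies the usual conditions and carries
independent Brownian motions $W_j$ and a Poisson random measure $N$ with
compensator $dt\,\nu(dy)$. Consider
\begin{equation}\label{spde}
dX=(-AX+f(t))\,dt+\sum_jg_j(t)\,dW_j+\int h(t,y)\,\tilde N(dt,dy).
\end{equation}
Here $f,g_j,h$ are predictable and $H$-valued,
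$\|g\|^2:=\sum_j\|g_j\|^2$, and $\|f\|+\|g\|^2+\int\|h\|^2d\nu$ is
locally integrable in time. A solution is an adapted process, c\`adl\`ag
in $H$ and locally square integrable in $V$, that satisfies \eqref{spde}
in $V^*$. The coefficients may depend on $X$ in any way. In particular,
$X$ may be the difference of two solutions of a nonlinear equation.

Let $P_b=1_{[1,b]}(A)$. If $J$ is a bounded function of $A$, It\^o's
formula holds for $\la JX,X\ra$: apply it to the $H$-valued
semimartingale $P_bX$ and let $b\to\infty$. It therefore holds for a
$C^2$ function $F$ of finitely many such forms. The drift of $F(X)$ at
$X(t-)=x$ is $\LL F(x)=-\la Ax,F'(x)\ra+\NN F(x)$, where
\begin{align*}
\NN F(x)={}&\la f,F'(x)\ra+\frac12\sum_jF''(x)[g_j,g_j]\\
&+\int\big(F(x+h)-F(x)-\la F'(x),h\ra\big)\,d\nu .
\end{align*}

Fix an intensity function $\sigma$ and constants $K>0$, $0<\theta<1$. We
assume that, whenever $x=X(t-)\ne0$,
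\begin{enumerate}
\item[(H1)] $\|f\|\le K\sigma(Q(x))\|x\|$;
\item[(H2)] $\|g\|^2+\int\|h\|^2d\nu\le K\sigma(Q(x))\|x\|^2$;
\item[(H3)] $\|h(t,y)\|\le\theta\|x\|$ for all $y$.
\end{enumerate}
The first two are required only for almost every $t$. Constants in this
section depend only on $K,\theta,\gamma$.

For $x\ne0$, let $\mu_x$ be the spectral measure of $A$ at $x/\|x\|$. It
is a probability measure with mean $Q(x)$. For integers $b\ge1$ put
\[
R_b(x)=\mu_x((b,\infty))=1-\frac{\|P_bx\|^2}{\|x\|^2},\qquad
D_b(x)=\int(\lambda-b)_+\,\mu_x(d\lambda).
\]
Let $m(x)$ be the least $b$ with $R_b(x)\le1/2$. Set
$\eta=(1-\theta)^2/32$, and fix a smooth nondecreasing function $\chi$
that equals $0$ on $[0,1-2\eta]$ and $1$ on $[1-\eta,1]$.

\begin{lemma}\label{basic}
Under (H1)--(H3), for $x\in V\setminus\{0\}$ and all $b$,

\noindent(i) $\la Ax,R_b'(x)\ra\ge2(1-R_b(x))D_b(x)\ge0$;

\noindent(ii) $|\NN R_b(x)|+|\NN(\chi\circ R_b)(x)|\le c_1\sigma(Q(x))$;

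\noindent(iii) $\NN(\chi\circ R_b)(x)=0$ if $R_b(x)\le\eta$.
\end{lemma}

\begin{proof}
We have $R_b'(x)=2\big((I-P_b)x-R_b(x)x\big)/\|x\|^2$. Therefore
\[
\la Ax,R_b'(x)\ra=2\iint_{\lambda>b\ge\lambda'}
(\lambda-\lambda')\,\mu_x(d\lambda)\,\mu_x(d\lambda'),
\]
and (i) follows from $\lambda-\lambda'\ge\lambda-b$.

For $F=R_b$ or $F=\chi\circ R_b$ we have $\|F'(y)\|\le c/\|y\|$ and
$\|F''(y)\|\le c/\|y\|^2$, uniformly in $b$. By (H3), the segment from
$x$ to $x+h$ stays at distance at least $(1-\theta)\|x\|$ from $0$.
Taylor's formula, (H1) and (H2) give (ii).

If $R_b(x)\le\eta$, then $\|P_bx\|\ge\frac{1+\theta}2\|x\|$. For
$\|y-x\|\le\theta\|x\|$ we get $\|P_by\|\ge\frac{1-\theta}2\|x\|$ and
$\|y\|\le2\|x\|$, so $R_b(y)\le1-2\eta$. Thus $\chi\circ R_b$ vanishes on
this ball, which proves (iii).
\end{proof}

For integers $n\ge1$ and $1\le a\le n+1$, define
\[
U_a(x)=\sum_{b=1}^{a-1}\frac1{\sigma(b)^2}
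+\sum_{b=a}^{n}\frac{\chi(R_b(x))}{\sigma(b)^2}
+\frac{M R_a(x)}{\sigma(a)} .
\]
The first sum will count the levels that the solution has already passed.
The second measures its progress through the higher levels. The
dissipation of the last term pays for the effect of the noise on the
second sum.

\begin{lemma}\label{lyap}
There are $M$ and $c_0$, independent of $n$, such that for $a\le n$:

\noindent(i) if $R_a(x)\ge1-\eta$, then $U_{a+1}(x)\le U_a(x)$;

\noindent(ii) if $R_a(x)\le1-\eta$ and $x\in V$, then
$\LL U_a(x)\le c_0-D_a(x)/\sigma(a)$.
\end{lemma}

\begin{proof}
Part (i) holds because $\chi(R_a(x))=1$ and $R_a(x)/\sigma(a)$ is
nonincreasing in $a$.

For (ii) write $D=D_a(x)$, $Q=Q(x)$, $e=D/\sigma(a)$ and
$\bar a=a+D/\eta$. Then $Q\le a+D\le\bar a$. Since $(b-a)R_b(x)\le D$, we
have $R_b(x)\le\eta$ for $b>\bar a$. By Lemma \ref{basic}, the second sum
in $U_a$ contributes to $\LL U_a$ at most
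\begin{align*}
c_1\sum_{a\le b\le\bar a}\frac{\sigma(\bar a)}{\sigma(b)^2}
&\le\frac{c_1}{\sigma(a)}\sum_{a\le b\le\bar a}
\Big(\frac{\bar a}b\Big)^\gamma
\le\frac{c_1}{\sigma(a)}\Big(\frac{\bar a}a
+\int_a^{\bar a}\Big(\frac{\bar a}\lambda\Big)^\gamma d\lambda\Big)\\
&\le\frac{c_1}{\sigma(a)}\Big(1+\frac{2(\bar a-a)}{1-\gamma}\Big)
\le c_2(1+e).
\end{align*}
Moreover $\sigma(Q)/\sigma(a)\le(1+D/a)^\gamma\le(1+e)^\gamma$. So the
last term of $U_a$ contributes at most $M(-2\eta e+c_1(1+e)^\gamma)$.
With $M=(c_2+2)/(2\eta)$ we obtain
\[
\LL U_a(x)\le c_2-2e+Mc_1(1+e)^\gamma\le c_0-e,
\]
because $\gamma<1$.
\end{proof}

\begin{theorem}\label{main}
Let $X$ solve \eqref{spde} with $X(0)=x_0\in H\setminus\{0\}$. Assume
(H1)--(H3) and
\begin{equation}\label{osgood}
\int_1^\infty\frac{d\lambda}{\sigma(\lambda)^2}=\infty .
\end{equation}
Then there is $C=C(K,\theta,\gamma)\ge1$ such that, for all $t,\ell>0$,
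\begin{equation}\label{tail}
\PP\Big(\|X(s)\|\le\frac{\|x_0\|}{\rho(C\ell)}\text{ for some }s\le t\Big)
\le\frac{C(m(x_0)+t)}{\ell}.
\end{equation}
In particular \eqref{nz} holds. Furthermore,
\begin{equation}\label{rate}
\limsup_{t\to\infty}\frac{\ln\|X(t)\|}{\ln\rho(2C^2t)}\ge-1
\quad\text{a.s.}
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\ell\ge1\vee t$. Put $n=\lfloor\Lambda(\ell)\rfloor$. For
$0<\eps<\|x_0\|$, stop $X$ at $\zeta_\eps=\inf\{s:\|X(s)\|\le\eps\}$. By
(H3), the stopped process has norm at least $(1-\theta)\eps$. Let
\[
T_0=0,\qquad T_a=\inf\{s:R_a(X(s))\ge1-\eta\}\quad(1\le a\le n),\qquad
T_{n+1}=\infty .
\]
These stopping times are nondecreasing in $a$. Put $a(s)=a$ on
$[T_{a-1},T_a)$. For $s\le\tau_0:=t\wedge\zeta_\eps\wedge T_n$, define
\[
Y(s)=U_{a(s)}(X(s))+\int_0^s\frac{D_{a(r)}(X(r))}{\sigma(a(r))}\,dr\ge0 .
\]
Apply It\^o's formula to $U_a$ on $[T_{a-1},T_a]$, where Lemma
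\ref{lyap}(ii) bounds the drift. By right continuity,
$R_a(X(T_a))\ge1-\eta$. So the switch from $U_a$ to $U_{a+1}$ does not
increase $Y$, by Lemma \ref{lyap}(i). Summing over the finitely many
stages shows that $Y(s)$ is at most $U_1(x_0)+c_0s$ plus a local
martingale starting at $0$. Since $U_1(x_0)\le m(x_0)+M$, Fatou's lemma
gives
\[
\E Y(\tau)\le m(x_0)+M+c_0t\quad\text{for every stopping time }\tau\le\tau_0.
\]
Hence the event $\Omega_1=\{Y(s)<\ell\text{ for all }s\le\tau_0\}$ has
probability at least $1-(m(x_0)+M+c_0t)/\ell$.

We have $U_{n+1}\ge\Theta(n+1)>\ell$. Thus $T_n>t\wedge\zeta_\eps$ on
$\Omega_1$. Using $Q\le a+D_a$, we find on $\Omega_1$ that
\begin{equation}\label{intQ}
\int_0^{t\wedge\zeta_\eps}Q(X(s))\,ds\le nt+\sigma(n)\ell
\le2\ell\Lambda(\ell).
\end{equation}

Next let $F(x)=\|x\|^{-2}$. Taylor's formula, (H1)--(H3) and
$\sigma(Q)\le Q$ give $\LL F\le c_3QF$. So
$F(X(s))\exp(-c_3\int_0^sQ(X)dr)$, stopped at $\zeta_\eps$, is a positive
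supermartingale. It stays below $\ell F(x_0)$ on an event $\Omega_2$ of
probability at least $1-1/\ell$. On $\Omega_1\cap\Omega_2$, \eqref{intQ}
yields
\[
\|X(s)\|^2>\|x_0\|^2\ell^{-1}e^{-2c_3\ell\Lambda(\ell)}
\ge\|x_0\|^2\rho(C\ell)^{-2},\qquad s\le t\wedge\zeta_\eps,
\]
provided that $C\ge c_3+1$. For $\eps=\|x_0\|/\rho(C\ell)$ this means
that $\zeta_\eps>t$. Taking $C$ large proves \eqref{tail}, and letting
$\ell\to\infty$ gives \eqref{nz}.

The same proof applies, conditionally on $\F_s$, to the process restarted
at time $s$. With $\ell=2Ct$ it gives
\[
\liminf_{t\to\infty}\PP\Big(\|X(s+t)\|>\frac{\|X(s)\|}{\rho(2C^2t)}
\,\Big|\,\F_s\Big)\ge\frac12
\]
along integers $t$. By Fatou's lemma, the event in \eqref{rate} has
conditional probability at least $1/2$ given $\F_s$, for every $s$. By
L\'evy's zero-one law it has probability one.
\end{proof}

\begin{remark}
Eq.~\eqref{heat} satisfies (H1)--(H3). By Theorem \ref{ex} on the cube,
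for every intensity function, condition \eqref{osgood} is necessary as
well as sufficient for \eqref{nz} to hold throughout the class
(H1)--(H3). The rate function $\rho$ is optimal up to a linear change of
time.
\end{remark}

\begin{example}
Let $\sigma(\lambda)=\lambda^r$, $0\le r<1$. By interpolation, (H2) holds
for noise whose size is bounded by a multiple of $\|A^{r/2}X\|$. For the
heat equation this is noise with $r$ derivatives. The fastest almost sure
decay in the class (H1)--(H3) is
\[
\exp\big(-ct^{\frac{2-2r}{1-2r}}\big)\quad(r<\tfrac12),\qquad\qquad
\exp(-e^{ct})\quad(r=\tfrac12),
\]
while for $r>\frac12$ extinction in finite time is possible. The
threshold is thus one derivative for the drift, as in the deterministic
theory \cite{an}, but half a derivative for the noise. Well-posedness
allows every $r<1$.
\end{example}

\begin{remark}
If $\sigma$ is unbounded, (H3) cannot be weakened to $\|h\|<\|x\|$. Take
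$x_0$ with unbounded spectral support, and increasing levels $a_j$ with
$\sigma(a_j)\ge2^j$. After $j\ge0$ jumps, let $X$ follow the semigroup
and jump by $-P_{a_{j+1}}X(t-)$ at rate $2^j$. In compensated form
$f=\int h\,d\nu$, and (H1), (H2) hold with $K=1$. No jump lands at $0$.
Yet the jump times accumulate at a time of mean $2$, at which $X$ reaches
$0$. So large jumps can cause extinction however slowly their intensity
grows.
\end{remark}

\section{Backward Uniqueness for PDEs with L\'evy, Transport or White Noise}

We first treat noise that is bounded on $H$, together with first-order
terms that have some structure. Consider
\begin{equation}\label{tr}
\begin{split}
dX={}&\Big(-AX-\frac12\sum_jB_j^*B_jX+f\Big)dt\\
&+\sum_j(B_jX+g_j)\,dW_j+\int h\,\tilde N(dt,dy),
\end{split}
\end{equation}
where finitely many $B_j$ are nonzero, and each satisfies the following
condition.
\begin{enumerate}
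\item[(B)] $B_j$ is skew-adjoint on $H$, $V\subset D(B_j)$, the group
$e^{sB_j}$ preserves $V$, and
$s\mapsto A_j(s):=e^{-sB_j}Ae^{sB_j}$ is a $C^2$ map into the bounded
operators from $V$ to $V^*$.
\end{enumerate}
Here $B_j^*:H\to V^*$ is the adjoint of $B_j:V\to H$. The choice $B_j=0$
is allowed. Solutions and It\^o's formula are understood as in Section 3.

\begin{lemma}\label{comm}
Assume (B), and let $J=a(a+A)^{-1}$. There are operators $J_j',J_j''$ on
$H$, bounded uniformly in $a\ge1$, such that for $x\in V$
\[
J_j'x=JB_jx-B_jJx,\qquad \la J_j''x,x\ra=2\la J_j'x,B_jx\ra .
\]
\end{lemma}

\begin{proof}
Let $J_j'$ and $J_j''$ be the first two derivatives at $s=0$ of
$e^{-sB_j}Je^{sB_j}=a(a+A_j(s))^{-1}$. The left side gives the two
identities. With $G=(a+A)^{-1}$, the right side gives
\[
J_j'=-aGA_j'(0)G,\qquad J_j''=2aGA_j'(0)GA_j'(0)G-aGA_j''(0)G .
\]
The norm of $G$ is at most $a^{-1/2}$ from $H$ to $V$ and from $V^*$ to
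$H$, and at most $1$ from $V^*$ to $V$.
\end{proof}

\begin{theorem}\label{lip}
Assume (B). Let $X$ solve \eqref{tr} up to a bounded stopping time $T$,
with $X(0)\ne0$ a.s. Let $k\ge1$ be predictable with
$\int_0^Tk^2dt<\infty$ a.s. Suppose that, whenever $x=X(t-)\ne0$,

\noindent(i) $\|f\|\le k\|x\|_V$;

\noindent(ii) $\|g\|^2+\int\|h\|^2d\nu\le k^2\|x\|^2$;

\noindent(iii) $x+h(t,y)\ne0$ for all $y$.

\noindent Then $\inf_{t\le T}\|X(t)\|>0$ almost surely.
\end{theorem}

\begin{proof}
By stopping, we may assume that $\int_0^Tk^2dt$ is bounded. Let
$\zeta_\eps=\inf\{t\le T:\|X(t)\|\le\eps\}$, with
$\inf\emptyset=\infty$, and $\zeta=\lim_{\eps\downarrow0}\zeta_\eps$. We
must show that $\PP(\zeta\le T)=0$. By (iii), $X$ and its left limits are
nonzero on the predictable set $\bigcup_\eps[0,\zeta_\eps\wedge T]$. All
integrals below are restricted to this set.

\emph{Step 1.} Since $\la B_jx,x\ra=0$, we have
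$d\|X\|^2=\|X_-\|^2dL$, where
\begin{align*}
\|X_-\|^2dL={}&\Big(-2\|X\|_V^2+2\la f,X\ra+2\sum_j\la B_jX,g_j\ra
+\|g\|^2\Big)dt\\
&+2\sum_j\la X,g_j\ra dW_j+2\int\la X_-,h\ra\,d\tilde N+\int\|h\|^2dN .
\end{align*}
The drift of $L$, the brackets of its two martingale terms, and the
compensator of its last term all have densities $O(Q(X)+k^2)$. If we stop
when $\int Q(X)dt$ reaches a given integer, $L$ becomes a semimartingale
on the whole time axis. Its jumps exceed $-1$ by (iii). Its stochastic
exponential is then bounded away from zero on bounded intervals
\cite[Theorem I.4.61]{js}. Consequently
\begin{equation}\label{blow}
\int_0^\zeta Q(X)\,dt=\infty\quad\text{a.s. on }\{\zeta\le T\}.
\end{equation}

\emph{Step 2.} Let $r(x)=\la Jx,x\ra/\|x\|^2\in(0,1)$, with $J$ as in
Lemma \ref{comm}. We estimate the It\^o differential of $r(X)$, with
constants independent of $a$. By homogeneity we may take $\|x\|=1$. Put
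$z=(J-r)x$ and $\Gamma=-\la Ax,z\ra$. Then $\|z\|\le1$, $\la x,z\ra=0$
and $(a+A)z=ax-r(a+A)x$. Pairing the last identity with $z$ and with $x$
gives
\[
a\|z\|^2+\|z\|_V^2=r\Gamma,\qquad \Gamma=r(a+Q)-a .
\]
Thus $\Gamma\ge0$, and if $r\ge1/2$ then
\begin{equation}\label{QG}
Q\le a+2\Gamma,\qquad Q\|z\|^2\le3\Gamma,\qquad\|z\|_V^2\le\Gamma .
\end{equation}
The derivatives of $r$ are
\[
r'(x)=2z,\qquad
\tfrac12r''(x)[y,y]=\la(J-r)y,y\ra-4\la z,y\ra\la x,y\ra .
\]
Take $y_j=B_jx+g_j$. Then $\la x,y_j\ra=\la x,g_j\ra$ and
$2\la z,y_j\ra=\la J_j'x,x\ra+2\la z,g_j\ra$. Both sequences have
$\ell^2$ norm $O(k)$. Since $(J-r)B_jx=B_jz+J_j'x$, we also have
\begin{align*}
\la(J-r)y_j,y_j\ra={}&\la B_jz,B_jx\ra+\tfrac12\la J_j''x,x\ra\\
&+2\la B_jz+J_j'x,g_j\ra+\la(J-r)g_j,g_j\ra .
\end{align*}
The first term on the right cancels the contribution of the drift
$-\frac12B_j^*B_jx$. For every $h\ne-x$,
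\[
|r(x+h)-r(x)|\le C\|h\|,\qquad |r(x+h)-r(x)-2\la z,h\ra|\le C\|h\|^2 .
\]
This follows from Taylor's formula if $\|h\|\le1/2$, and from $0<r<1$
otherwise. By \eqref{QG}, when $r\ge1/2$ the drift of $r(X)$ is therefore
at least
\begin{equation}\label{dr}
2\Gamma-2k\sqrt Q\,\|z\|-Ck\|z\|_V-Ck^2\ge\Gamma-C_1k^2 .
\end{equation}
The bracket of its martingale part has density at most $Ck^2$.

\emph{Step 3.} Put $s=\zeta_\eps\wedge T$, $s'=\zeta\wedge T$ and
$\delta(\eps)=\E\int_s^{s'}k^2dt$. Then $\delta(\eps)\to0$ as $\eps\to0$.
Let $M$ be the martingale part of $r(X)$, started at time $s$. Consider
the event
\[
r(X(s))>\tfrac78,\qquad\sup|M|<\tfrac18,\qquad
C_1\int_s^{s'}k^2dt<\tfrac18 .
\]
On this event, \eqref{dr} gives $r(X(t))>\frac58+\int_s^t\Gamma$ up to
and including the first time in $[s,s')$ at which $r\le1/2$. So there is
no such time, and $\int_s^{s'}\Gamma\,dt\le1$. By \eqref{QG},
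$\int_0^{s'}Q(X)dt<\infty$, and then $\zeta>T$ by \eqref{blow}. The
inequalities of Doob and Markov now give
\[
\PP(\zeta\le T)\le\PP\big(r(X(s))\le\tfrac78\big)+C\delta(\eps).
\]
As $a\to\infty$, $J\to I$ strongly and the first term tends to $0$. It
remains to let $\eps\to0$.
\end{proof}

\begin{remark}
Uncompensated large jumps of finite intensity may be added without moment
conditions, if they take nonzero states to nonzero states: apply the
theorem between their jump times. Hence the non-vanishing hypothesis in
\cite{by} can be deleted whenever the drift there has the form $-Ax+f$
and (i)--(iii) hold.
\end{remark}

\begin{example}
On a smooth bounded domain with Dirichlet conditions, consider
\begin{align*}
du={}&\big(\nabla\cdot(\mathbf a\nabla u)+F(t,x,u,\nabla u)\big)dt
+\sum_j\big(\mathbf b_j\cdot\nabla u+G_j(t,x,u)\big)dW_j\\
&+\int\Psi(t,x,u(t-),y)\,\tilde N(dt,dy).
\end{align*}
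Let $\mathbf a(x)$ be smooth and symmetric. Let the $\mathbf b_j(x)$ be
smooth, tangent to the boundary, and zero for all large $j$. Assume that
$\mathbf a_0=\mathbf a-\frac12\sum\mathbf b_j\mathbf b_j^{\top}$ is
uniformly positive. Let $F$, $G$ and $\Psi$ be predictable and uniformly
Lipschitz in the unknowns, with values in $\R$, $\ell^2$ and $L^2(\nu)$.
They need no regularity in $(t,x)$. Suppose that
$u\mapsto u+\Psi(t,x,u,y)$ is injective. Then two solutions with
different initial values almost surely never meet.

To see this, take $A=I-\nabla\cdot(\mathbf a_0\nabla)$ and
$B_j=\mathbf b_j\cdot\nabla+\frac12\operatorname{div}\mathbf b_j$. If
$\phi_s$ is the flow of $\mathbf b_j$, then
$e^{sB_j}v=(\det D\phi_s)^{1/2}v\circ\phi_s$, and a change of variables
gives (B). The difference of the two solutions satisfies \eqref{tr} with
(i)--(iii) and constant $k$.
\end{example}

\begin{example}
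Let $u,v$ solve the Navier--Stokes equations with no-slip conditions on a
smooth bounded domain in dimension two or three. Let them be driven by
the same multiplicative L\'evy noise, Lipschitz in $L^2$ and with
injective jump maps. Take $A$ to be the identity plus the Stokes
operator. For $X=u-v$,
\[
\|u\cdot\nabla X+X\cdot\nabla v\|
\le C\big(\|u\|_{H^2}+\|v\|_{H^2}\big)\|X\|_V .
\]
By Theorem \ref{lip}, if $u(0)\ne v(0)$, the solutions almost surely do
not meet as long as both belong to $L^2_tH^2_x$.
\end{example}

For noise that is rough in space, $X(t)\notin V$ and $\|g\|=\infty$, so
neither Theorem \ref{main} nor Theorem \ref{lip} applies. The next result
asks instead that the noise put little energy near any one spectral
level. Its proof combines a moving exponential weight, as in Carleman
estimates, with an indefinite quadratic form, as in the cone conditions
for inertial manifolds \cite{ms}.

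\begin{theorem}\label{rough}
Let $X$ be a continuous adapted $H$-valued process with $X(0)\ne0$ a.s.
Suppose that $dX=(-AX+f)dt+\sum_jg_j\,dW_j$ when tested against $D(A)$,
where $f$ and $g_j$ are predictable and $V^*$-valued. Assume that
$\|f\|_{V^*}\le K\|X\|$ and that, for all large $a$,
\begin{equation}\label{res}
\sum_j\big\|(|A-a|+\sqrt a)^{-1/2}g_j\big\|^2\le\eps(a)\|X\|^2,
\end{equation}
where $\eps(a)$ is deterministic and $\eps(a)\ln a\to0$. Then almost
surely $X(t)\ne0$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Let $L=48K+2$ and $T=L^{-2}$. By iteration it suffices to treat $[0,T]$.
For large $a_0$ put
\[
\delta=L\sqrt{a_0},\qquad a(t)=a_0+\delta^2t\in[a_0,2a_0],\qquad
Z_t=\frac{A-a(t)}\delta,
\]
and $\bar\eps=\sup_{a\ge a_0}\eps(a)$. We assume $\delta\le a_0$ and
$\bar\eps\le1/16$. Let $Y,\tilde f,\tilde g_j$ be $X,f,g_j$ multiplied by
$\exp\int_0^ta(s)ds$. Define
\[
p(s)=\frac1{\sqrt{1+s^2}},\qquad q(s)=\frac{-s}{1+s^2},\qquad
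\Phi_\phi(t)=\la\phi(Z_t)Y(t),Y(t)\ra
\]
for $\phi=p,q$. We show that $\Phi_q$ stays positive with probability
close to one.

\emph{Step 1.} Applying It\^o's formula to $P_bY$ and letting
$b\to\infty$, we get
\begin{align*}
d\Phi_\phi={}&\delta\big\la(-2Z\phi(Z)-\phi'(Z))Y,Y\big\ra dt
+2\la\tilde f,\phi(Z)Y\ra dt\\
&+\sum_j\la\phi(Z)\tilde g_j,\tilde g_j\ra dt+dM_\phi,
\end{align*}
where $dM_\phi=2\sum_j\la\phi(Z)Y,\tilde g_j\ra dW_j$. The following
bounds justify the limit. We have $|q|\le p$, $|2sp+p'|\le3$ and
\[
\frac34\le-2sq(s)-q'(s)=\frac{2s^4+s^2+1}{(1+s^2)^2}\le2 .
\]
For $s=(\lambda-a)/\delta$ and $a=a(t)$, we also have
\begin{equation}\label{pb}
\sqrt\lambda\,p(s)\le\sqrt a+\sqrt\delta\le\frac{3\delta}L,\qquad
p(s)\le\frac{2\delta}{|\lambda-a|+\sqrt a}.
\end{equation}
The first inequality bounds the term with $\tilde f$ by
$\delta\|Y\|^2/8$. The second, with \eqref{res}, gives
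$\sum_j\|p(Z)^{1/2}\tilde g_j\|^2\le2\bar\eps\delta\|Y\|^2
\le\delta\|Y\|^2/8$. Put $I(t)=\Phi_p(0)+\delta\int_0^t\|Y\|^2ds$. On the
event $\{\Phi_q(0)\ge\frac12\Phi_p(0)\}$ we obtain
\begin{equation}\label{forms}
\Phi_q\ge\tfrac12I+M_q,\qquad\Phi_p\le4I+M_p,\qquad
d\la M_\phi\ra\le8\bar\eps\,\Phi_p\,dI ,
\end{equation}
the last by the Cauchy--Schwarz inequality.

\emph{Step 2.} We choose $a_0$. Let $\mu=\mu_{X(0)}$ and
\[
\Xi(a)=\int_{\lambda>a/2}\frac{a\,\mu(d\lambda)}{|\lambda-a|+\sqrt a}.
\]
By Fubini's theorem,
\[
\int_2^\infty\frac{\E\,\Xi(a)}{a\ln a}\,da
\le\sup_{\lambda\ge1}\int_2^{2\lambda}
\frac{da}{(|\lambda-a|+\sqrt a)\ln a}<\infty .
\]
As $\int^\infty da/(a\ln a)=\infty$, there is a sequence $a_0\to\infty$
along which $\E\,\Xi(a_0)\to0$. For large $a_0$, $\lambda\le a_0/2$ and
$s=(\lambda-a_0)/\delta$, we have $q(s)\ge\frac34p(s)$ and
$p(s)\ge\delta/(2a_0)$. Using \eqref{pb} for $\lambda>a_0/2$, we get
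\begin{gather*}
\frac{\Phi_q(0)-\frac12\Phi_p(0)}{\|X(0)\|^2}
\ge\frac\delta{a_0}\Big(\frac18\mu([1,a_0/2])-3\,\Xi(a_0)\Big),\\
\frac{\Phi_p(0)}{\|X(0)\|^2}\ge\frac\delta{2a_0}\,\mu([1,a_0/2]).
\end{gather*}
Also $\|Y(t)\|^2\le e^{a_0}\|X(t)\|^2$, since $T\le1/4$. Along our
sequence, the event
\[
\Omega_0=\big\{\Phi_q(0)\ge\tfrac12\Phi_p(0),\ \ I(T)\le4^{a_0}I(0)\big\}
\]
therefore has probability tending to one.

\emph{Step 3.} Let $\tau$ be the first time at which
$|M_p|\vee|M_q|\ge I/4$. On $\Omega_0$, for $t\le\tau\wedge T$,
\eqref{forms} gives
\[
\Phi_q\ge I/4>0,\qquad\Phi_p\le5I,\qquad\la M_\phi\ra\le20\bar\eps I^2 .
\]
Suppose that $\tau\le T$. Then $2^i\le I(\tau)/I(0)<2^{i+1}$ for an
integer $0\le i\le2a_0$. So one of the continuous local martingales
$M_\phi/(2^iI(0))$ reaches modulus $1/4$ while its bracket is at most
$80\bar\eps$. By the exponential martingale inequality,
\[
\PP(\Omega_0\cap\{\tau\le T\})
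\le4(2a_0+1)\exp\Big(-\frac1{2560\,\bar\eps}\Big).
\]
This tends to $0$, because $\bar\eps\ln a_0\to0$. On
$\Omega_0\cap\{\tau>T\}$ we have $\Phi_q>0$, and hence $X\ne0$, on
$[0,T]$.
\end{proof}

We apply this to the stochastic heat equation
\begin{equation}\label{sheq}
\partial_tu=\Delta u+F(u)+G(u)\dot{\mathcal W},\qquad x\in\R^d,
\end{equation}
with $F$ and $G$ Lipschitz. The Gaussian noise $\dot{\mathcal W}$ is
white in time. In space it either has covariance $|x-y|^{-\kappa}$ with
$0<\kappa<2\wedge d$, or it is white and $d=1$, in which case we set
$\kappa=1$. For bounded measurable initial data there is a unique mild
solution whose moments are bounded on $[0,T]\times\R^d$ for each $T$
\cite{wa,da}. Its stochastic integral term is H\"older continuous in time
in every $L^p(\Omega)$, uniformly in $x$ \cite{wa,ss}. Put
$w(x)=(1+|x|^2)^{-d}$. By Kolmogorov's criterion, $wu$ has a version that
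is continuous in $L^2(\R^d)$, and we use this version.

\begin{theorem}\label{she}
Let $u$ and $v$ solve \eqref{sheq} with the same noise, and with bounded
initial values that differ on a set of positive measure. Then almost
surely $u(t)\ne v(t)$ for all $t\ge0$.
\end{theorem}

\begin{proof}
Take $H=L^2(\R^d)$, $A=I-\Delta$ and $X=w(u-v)$. Write
$\dot{\mathcal W}=\sum_j\psi_j\dot W_j$, where $(\psi_j)$ is an
orthonormal basis of the reproducing kernel space of the spatial
covariance. Then $X$ solves the equation of Theorem \ref{rough} with
\[
f=w(F(u)-F(v))+X+\frac{\Delta w}wX
-2\nabla\cdot\Big(\frac{\nabla w}wX\Big),\qquad g_j=z\psi_j,
\]
where $z=w(G(u)-G(v))$. Clearly $\|f\|_{V^*}+\|z\|\le K\|X\|$.

The spectral measure of the noise is a multiple of
$|\xi|^{\kappa-d}d\xi$. By Plancherel's theorem, the left side of
\eqref{res} is a constant times
\[
\int|\hat z(\xi')|^2\int\frac{\pi_{\xi'}(d\xi)}{|1+|\xi|^2-a|+\sqrt a}\,d\xi',
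\qquad \pi_{\xi'}(d\xi)=|\xi-\xi'|^{\kappa-d}d\xi .
\]
We bound the inner integral uniformly in $\xi'$. Let $R=\sqrt{a-1}\ge1$,
and choose $\beta$ with $(\kappa-1)_+<\beta<1\wedge\kappa$.

For $1\le l\le R$, the shell $S_l=\{\,||\xi|-R|\le l\,\}$ meets any ball
of radius $s$ in volume at most
$Cs^{d-1}(s\wedge l)\le Cs^{d-\beta}l^\beta$. Sum over dyadic annuli
around $\xi'$ of radius $s\le R$. On the rest of the shell the density of
$\pi_{\xi'}$ is at most $R^{\kappa-d}$, and the volume is at most
$CR^{d-1}l$. This gives $\pi_{\xi'}(S_l)\le Cl^\beta R^{\kappa-\beta}$.
Also, $\pi_{\xi'}$ gives mass at most $Cs^\kappa$ to any ball of radius
$s$.

The denominator is at least $R(1+||\xi|-R|)$ everywhere, and at least
$\frac34|\xi|^2$ for $|\xi|\ge2R$. Summing over dyadic $l$ and $s$, the
inner integral is at most
\[
C\sum_{1\le l\le R}\frac{l^\beta R^{\kappa-\beta}}{Rl}
+C\sum_{s\ge R}s^{\kappa-2}\le C\big(R^{\kappa-\beta-1}+R^{\kappa-2}\big).
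\]
Both exponents are negative. So \eqref{res} holds with
$\eps(a)=O(a^{-c})$ for some $c>0$, and Theorem \ref{rough} applies.
\end{proof}

\begin{remark}
The initial values in Theorem \ref{she} need not be ordered. Here and in
the preceding examples, the exceptional null set may depend on the pair
of initial values. Injectivity for all pairs at once is not claimed.
\end{remark}

\end{document}
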